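\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\visible}{\leftrightarrow}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{A Short Proof of the Exact Recovery Threshold\\ in the Geometric Hidden Community Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Geometric Hidden Community Model, the points of a Poisson process carry hidden labels, and each nearby pair yields an observation whose law depends on the two labels and on the distance. Gaudio and Jin determined the threshold for exact recovery in this model. We give a short, self-contained proof of both directions of their result. Earlier achievability proofs label a seed, propagate the labels while controlling the errors, and then refine. We show instead that the maximum likelihood labeling of a window with $O(\log n)$ vertices is exactly right in the middle of the window, up to a symmetry. One argument covers every case, and it needs no distinctness assumption in dimension at least two. The price is a larger exponent in the polynomial running time.
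\end{abstract}

\section{Introduction}
\label{sec:introduction}
The goal of community detection is to recover hidden vertex labels from noisy observations on pairs of vertices. Its standard testing ground is the Stochastic Block Model (SBM) of Holland, Laskey, and Leinhardt \cite{HLL}. For the SBM with logarithmic degrees, Abbe and Sandon \cite{AS} showed that the threshold for recovering every label is given by a Chernoff--Hellinger (CH) divergence. This quantity measures how hard it is to label one vertex when all other labels are revealed.

Sankararaman and Baccelli \cite{SB} introduced a spatial version, the Geometric SBM, whose vertices form a Poisson process. Abbe, Baccelli, and Sankararaman \cite{ABS} proved an impossibility result for exact recovery in this model, and Gaudio, Niu, and Wei \cite{GNW} matched it with an algorithm. Gaudio, Guan, Niu, and Wei \cite{GGNW} allowed any number of communities and general observation laws, obtaining the Geometric Hidden Community Model (GHCM). They found its threshold under a distinctness assumption on the laws, which Gaudio and Guan \cite{GG} removed for two communities.

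Laws that vary with distance were treated for two communities by Avrachenkov, Kumar, and Leskel\"a \cite{AKL} and by Gaudio and Jin \cite{GJ25}. Gaudio and Jin \cite{GJ} then found the threshold for the distance-dependent GHCM. Their algorithm labels a seed, propagates the labels through well-occupied blocks of space, and refines the result. More recently, Hoeneveld, Otto, and Sala \cite{HOS} gave a propagation rule that needs no blocks, and allowed the laws to coincide on part of their range. Their proof keeps the same three stages. It does not cover the full result of \cite{GJ}, since it assumes a uniform separation of the laws at short distances and omits one of the one-dimensional cases.

In this paper, we reprove the two theorems of \cite{GJ} in full, using only textbook facts about Poisson processes. A window with $O(\log n)$ vertices has polynomially many labelings, so we can afford to maximize the likelihood in every window. We prove that each maximizer is exactly right in the middle of its window, up to a symmetry of the model. It then remains only to match the names of the communities on the overlaps. The proof consists of three first-moment lemmas and one deterministic proposition. It dispenses with the exact analysis of a seed, the connectivity theorem for occupied blocks, the control of errors under propagation, and the second algorithm that \cite{GJ} needs in dimension one. For impossibility, one change of measure and a count of independent trials replace the second-moment criterion of \cite{ABS}, Cram\'er's theorem, and the separate treatment of isolated vertices.

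Several ingredients are borrowed. Solving overlapping local problems and stitching the answers is an idea found in Chen, Kamath, Suh, and Tse \cite{CKST} and in \cite{ABS}. Blocks, and the fact that few sparse blocks occur close together, come from \cite{GNW}. Lemma \ref{lem:margin} and its use follow the refinement analysis of \cite{GNW,GGNW,GJ}. Lemma \ref{lem:consistent} applies to every window the union bound that \cite{GGNW,GJ} use for badly wrong labelings of the seed, with uninformative distances handled as in \cite{GJ}. Witness communities appear in \cite{GG} and are named in \cite{HOS}. Placing half-balls at two extreme points is a classical device for random geometric graphs; see Penrose \cite{Penrose}. The change of measure is the usual exponential tilting, as in Chernoff \cite{Chernoff}. The new step is Proposition \ref{prop:rigidity}, which does the work of seeding, connectivity, and propagation at once.

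\subsection{Notation and Organization}
Throughout, $L := \log n$, and $\nu_d$ is the volume of the unit ball in $\mathbb{R}^d$. An event holds \emph{with high probability} if its probability tends to $1$ as $n \to \infty$. Constants may depend on all model parameters other than $n$, and $n$ is always taken to be large.

Section \ref{sec:model} states the model and the theorems. Section \ref{sec:algorithm} gives the algorithm and outlines its analysis, Section \ref{sec:impossibility} outlines the converse, and Section \ref{sec:discussion} discusses limitations. The complete proofs are in Appendices \ref{appx:preliminaries}--\ref{appx:impossibility}.

\section{Model and Main Results}
\label{sec:model}
The following is the model of \cite{GJ}, with lengths measured in units of $(\log n)^{1/d}$.

\begin{definition}
Fix $\lambda, r > 0$, a dimension $d$, a set $Z$ of $k \geq 2$ communities, and a probability vector $\pi$ on $Z$ with $\pi_{\min} := \min_i \pi_i > 0$. For $i,j \in Z$ and $y \in [0,r]$, let $P_{ij}(y) = P_{ji}(y)$ be a law on $\calX \subset \mathbb{R}$. It has a density $p_{ij}(x;y)$, measurable in $(x,y)$, with respect to a measure $dx$ that is either counting or Lebesgue measure. A sample $G \sim \mathrm{GHCM}(\lambda,n,r,\pi,P(y),d)$ is generated in three steps.
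\begin{enumerate}
\item The vertex set $V$ is a Poisson process of intensity $\lambda L$ on the $d$-dimensional cubic torus of volume $n/L$. Distinct vertices $u,v$ are \emph{visible} to each other, written $u \visible v$, if their toroidal distance $\|u-v\|$ is at most $r$.
\item The vertices receive independent labels $\sigma^*(v)$ with law $\pi$.
\item Each visible pair independently receives a weight $x_{uv}$ with law $P_{\sigma^*(u)\sigma^*(v)}(\|u-v\|)$.
\end{enumerate}
The observation $G$ consists of the locations and the weights. The parameters are known.
\end{definition}

Write $P_{ab} \equiv P_{a'b'}$ if $P_{ab}(y) = P_{a'b'}(y)$ for almost every $y \in [0,r]$. Null sets of distances do not affect the law of $G$, so in this case we take $p_{ab} = p_{a'b'}$ everywhere.

\begin{definition}[Permissible Relabeling]
Let $\Omega_P$ be the group of permutations $\omega$ of $Z$ such that $P_{\omega(a)\omega(b)} \equiv P_{ab}$ for all $a,b$. Those that also preserve $\pi$ are called \emph{permissible}, and form the subgroup $\Omega_{\pi,P}$.
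\end{definition}

An estimator $\tilde\sigma$ \emph{succeeds} if $\tilde\sigma = \omega \circ \sigma^*$ for some $\omega \in \Omega_{\pi,P}$. It achieves \emph{exact recovery} if it succeeds with high probability. With $g(y) := d\,y^{d-1}/r^d$ and $\theta_i := (p_{ib})_{b \in Z}$, the CH-divergence between communities $i$ and $j$ is
\begin{equation}
\label{eq:CH}
D_+(\theta_i \Vert \theta_j;\pi,g) := 1 - \inf_{0<t<1} \sum_{b \in Z} \pi_b \int_0^r g(y) \int_{\calX} p_{ib}(x;y)^{1-t}\, p_{jb}(x;y)^{t} \, dx \, dy .
\end{equation}
Including $t = 0,1$ would not change the infimum. We set
\[
I_{ij} := \lambda \nu_d r^d D_+(\theta_i \Vert \theta_j;\pi,g) \qquad\text{and}\qquad I := \min_{i \neq j} I_{ij}.
\]

\begin{theorem}[Impossibility]
\label{thm:impossibility}
The success probability of every estimator tends to $0$ if either
\begin{enumerate}[label=(\alph*)]
\item $I < 1$, or
\item $d = 1$, $\lambda r < 1$, and $|\Omega_{\pi,P}| \geq 2$.
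\end{enumerate}
\end{theorem}

The positive result uses the assumptions of \cite{GJ}.

\begin{assumption}[Identifiability]
\label{assump:identifiability}
If $P_{ab} \not\equiv P_{a'b'}$, then $P_{ab}(y) \neq P_{a'b'}(y)$ for almost every $y \in [0,r]$.
\end{assumption}

\begin{assumption}[Bounded log-likelihood ratios]
\label{assump:bounded}
The laws have common support $\calX$, and there is a constant $\eta$ such that $\log (p_{ab}(x;y)/p_{a'b'}(x;y)) < \eta$ for all $a,b,a',b' \in Z$, all $x \in \calX$, and almost every $y \in [0,r]$.
\end{assumption}

\begin{assumption}[Distinctness]
\label{assump:distinct}
If $a \neq a'$, then $P_{ab}(y) \neq P_{a'b}(y)$ for every $b$ and almost every $y \in [0,r]$.
\end{assumption}

\begin{assumption}[Strong distinctness]
\label{assump:strong}
If $\{a,b\} \neq \{a',b'\}$, then $P_{ab}(y) \neq P_{a'b'}(y)$ for almost every $y \in [0,r]$.
\end{assumption}

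\begin{theorem}[Achievability]
\label{thm:achievability}
Suppose that $I > 1$ and that Assumptions \ref{assump:identifiability} and \ref{assump:bounded} hold. Then a polynomial-time algorithm achieves exact recovery in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $d \geq 2$;
\item $d = 1$, $\lambda r > 1$, and Assumption \ref{assump:distinct} holds;
\item $d = 1$ and Assumption \ref{assump:strong} holds.
\end{enumerate}
\end{theorem}

These statements contain Theorems 1 and 2 of \cite{GJ}. There, case (a) of Theorem \ref{thm:achievability} also requires Assumption \ref{assump:distinct}, and case (c) lists the hypothesis $|\Omega_{\pi,P}| = 1$. The latter is automatic: under Assumption \ref{assump:strong}, $P_{\omega(a)\omega(a)} \equiv P_{aa}$ forces $\omega(a) = a$, so even $\Omega_P$ is trivial.

\section{Exact Recovery Algorithm}
\label{sec:algorithm}
This section and Appendix \ref{appx:recovery} assume the hypotheses of Theorem \ref{thm:achievability}, and cases (a)--(c) refer to that theorem.

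\subsection{The Algorithm}
Call $b$ a \emph{witness} for a pair of communities $a \neq a'$ if $P_{ab} \not\equiv P_{a'b}$. Let $\rho$ be the minimum, over all pairs, of the total prior probability of the witnesses. A non-witness $b$ contributes exactly $\pi_b$ to the sum in \eqref{eq:CH}, so
\begin{equation}
\label{eq:rho}
\lambda \nu_d r^d \rho \geq I > 1 .
\end{equation}
In particular, every pair has a witness. Under Assumption \ref{assump:distinct}, $\rho = 1$.

For $s > 0$, consider the discrete half-ball
\[
H := \{ z \in \Z^d : z_1 \geq 1,\ s(\|z\|_2 + \sqrt d) \leq r \}, \qquad\text{and put}\qquad h := \lambda \rho s^d |H| .
\]
As $s \to 0$, we have $h \to \lambda \nu_d r^d \rho / 2$, and this limit equals $\lambda r$ in case (b). We may therefore fix $s$ so that
\begin{equation}
\label{eq:h}
h > 1/2 \ \text{ in all cases}, \qquad h > 1 \ \text{ in case (b)}.
\end{equation}

Tile the torus by congruent cubes, called \emph{blocks}, whose side is at most $s$ and tends to $s$ as $n \to \infty$. We identify the $O(n)$ blocks with the points of a discrete torus. Two blocks are \emph{visible} to each other if every point of one is within distance $r$ of every point of the other. Thus $B$ is visible to all blocks of $B+H$ and $B-H$. Since $H$ is nonempty, $s(1+\sqrt d) \leq r$, so $B$ is also visible to itself and to the blocks with which it shares a face.

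Let $\Lambda_R(B) := B + \{-R,\dots,R\}^d$, and fix integers
\begin{equation}
\label{eq:qm}
q > 1 + r/s \qquad\text{and}\qquad m > 1/(\lambda s^d \pi_{\min}).
\end{equation}
Then $\Lambda_q(B)$ contains $B \pm H$, as well as every vertex that is visible to a vertex of $B$.

\begin{definition}[Core and Window]
The \emph{core} of a block $B$ is $\Lambda_m(B)$, and its \emph{window} is $\Lambda_{m+(m+1)q}(B)$. The number of blocks in a window is a constant, denoted $N$.
\end{definition}

For a labeling $\sigma$ of the vertices in a window $W$, define the log-likelihood
\[
\ell_W(\sigma) := \sum_{\{u,v\} \subset V \cap W :\, u \visible v} \log p_{\sigma(u)\sigma(v)}(x_{uv};\|u-v\|).
\]
It is unchanged when $\sigma$ is composed with an element of $\Omega_P$. Finally, let $\Delta := e^2 \lambda s^d N$.

\begin{algorithm}[ht]
\caption{Exact Recovery}
\label{alg:recovery}
\begin{algorithmic}[1]
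\Require $G \sim \mathrm{GHCM}(\lambda,n,r,\pi,P(y),d)$.
\Ensure A labeling $\tilde\sigma : V \to Z$.
\State List the blocks $B_1, B_2, \dots$ in serpentine order, so that consecutive blocks share a face. Return \texttt{FAIL} if some window has more than $\Delta L$ vertices.
\State For each $j$, find by exhaustive search a labeling $\hat\sigma_j$ of the window $W$ of $B_j$ that maximizes $\ell_W$. \label{line:mle}
\State For $j = 2,3,\dots$, compose $\hat\sigma_j$ with an element of $\Omega_P$ so that it agrees with $\hat\sigma_{j-1}$ on the intersection of the cores of $B_{j-1}$ and $B_j$. Return \texttt{FAIL} if this is impossible. \label{line:stitch}
\State Let $\hat\sigma$ equal $\hat\sigma_j$ on $B_j$ for each $j$. Among the labelings $\omega \circ \hat\sigma$ with $\omega \in \Omega_P$, return one whose vector of community proportions is closest to $\pi$. \label{line:prior}
\end{algorithmic}
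\end{algorithm}

Each search in Algorithm \ref{alg:recovery} runs over at most $k^{\Delta L} = n^{\Delta \log k}$ labelings. Counting a density evaluation as one operation, the running time is $O(n^{1+\Delta \log k} \log^2 n)$.

\subsection{Proof Sketch}
Fix a window and its maximizer. Write $a \to a'$ in a block if the maximizer gives label $a'$ to at least $\epsilon L$ of the block's vertices from community $a$. If $a \to a'$ and $b \to b'$ in two visible blocks, then $P_{ab} \equiv P_{a'b'}$. Otherwise the maximizer would assign the wrong law to order $L^2$ weights. Such a labeling beats the truth with probability $e^{-\Omega(L^2)}$, and there are only $e^{O(L)}$ labelings and windows.

This constraint is useful wherever witnesses are present. Community $b$ is nearly absent from a block with probability about $n^{-\lambda s^d \pi_b}$. Call the sum of these exponents, over all such absences in a window, the deficit of the window. As there are $O(n)$ windows, no deficit exceeds $1$.

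The central step is deterministic. The deficit bound leaves a shell around the core in which every community is plentiful, and on it the maximizer follows a symmetry $\omega$. Suppose that some blocks inside the shell do not follow $\omega$. The rightmost one lacks witnesses in a half-ball to its right, and the leftmost one in a half-ball to its left. These two half-balls give a deficit of at least $2h > 1$, a contradiction. In case (b), one half-ball is enough.

Hence each vertex of the core sees only $O(\epsilon L)$ mistakes. Since $I > 1$, its correct label wins by a margin that these mistakes cannot overturn. A maximizer cannot be improved by changing one label, so it makes no mistake in the core.

\section{Proof Sketch of Impossibility}
\label{sec:impossibility}
Recovery fails if a growing number of labelings have posterior probability at least a constant times that of $\sigma^*$. We find such labelings by running $\Theta(n/L)$ independent trials in disjoint regions of the torus.

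For part (a) of Theorem \ref{thm:impossibility}, a trial looks for a vertex whose label can be changed without lowering the likelihood. It finds one with probability at least $n^{-I-o(1)}$. For part (b), a trial looks for an empty arc of length $r$, which has probability $n^{-\lambda r}$. The vertices between two such arcs can be relabeled by a permissible permutation at no cost. In both parts the exponent is less than $1$, so the number of successful trials tends to infinity.

\section{Discussion}
\label{sec:discussion}
The proof is short because it makes full use of polynomial time, which is what the theorem of \cite{GJ} asserts. The exponent of Algorithm \ref{alg:recovery} is large and depends on the parameters. Propagation remains the practical method: the algorithms of \cite{GNW,GGNW} run in time $O(n \log n)$.

Assumption \ref{assump:identifiability} is automatic when the laws do not depend on distance. For $d \geq 2$ and bounded log-likelihood ratios, Theorem \ref{thm:achievability} therefore confirms the conjecture of \cite{GGNW} that distinctness is unnecessary. We do not treat laws that agree at some distances and differ at others, for which \cite{HOS} gives a sufficient condition. It would be interesting to know whether local maximum likelihood reaches the threshold $I = 1$ there too.

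\appendix

\section{Preliminaries}
\label{appx:preliminaries}
If $Y$ is Poisson with mean $\mu L$, the Chernoff bound gives
\begin{equation}
\label{eq:poisson}
\P(Y \geq cL) \leq n^{-\mu + c\log(e\mu/c)} \ \text{ for } c > \mu,
\qquad
\P(Y \leq cL) \leq n^{-\mu + c\log(e\mu/c)} \ \text{ for } 0 < c < \mu .
\end{equation}

A \emph{typical vertex} is a vertex added at the origin, with its label and weights drawn according to the model. By the Mecke equation \cite[Theorem 4.1]{LP}, the expected number of vertices in a region $A$ that have a given translation-invariant property is $\lambda L \operatorname{vol}(A)$ times the probability that a typical vertex has it. In particular, if that probability is $o(1/n)$, then with high probability no vertex has the property.

The log-likelihood of label $i$ at a vertex $v$, when the other vertices are labeled by $\sigma$, is
\[
\ell_i(v,\sigma) := \sum_{u :\, u \visible v} \log p_{i\sigma(u)}(x_{uv};\|u-v\|).
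\]
The \emph{view} of $v$ is the set of triples $(\|u-v\|,\sigma^*(u),x_{uv})$ with $u \visible v$. Let $\P_i$ be the law of the view of a typical vertex with label $i$. Since the labels and weights are independent marks, this is a Poisson process on $[0,r] \times Z \times \calX$ with intensity $L f_i$, where
\[
f_i(y,b,x) := \lambda \nu_d r^d\, g(y)\, \pi_b\, p_{ib}(x;y), \qquad \int f_i = \lambda \nu_d r^d .
\]

Fix $i \neq j$. Let $U := \{f_i f_j > 0\}$ and $\psi(t) := \int_U f_i^{1-t} f_j^t$. By dominated convergence, $\psi$ is continuous on $[0,1]$. Let $t \in [0,1]$ minimize it, so that $I_{ij} = \lambda \nu_d r^d - \psi(t)$. Let $\Q$ be the law of the Poisson process on $U$ with intensity $L f_i^{1-t} f_j^t$.

A Poisson process with integrable intensity $f$ has density $e^{-\int f} \prod_{w \in \xi} f(w)$ at the configuration $\xi$, with respect to a measure that does not depend on $f$. Hence, on views $\xi \subset U$,
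\begin{equation}
\label{eq:tilt}
\frac{d\P_i}{d\Q} = n^{-I_{ij}} e^{-tS}
\qquad\text{and}\qquad
\frac{d\P_j}{d\Q} = n^{-I_{ij}} e^{(1-t)S},
\end{equation}
where $S := \sum_{w \in \xi} \log (f_j(w)/f_i(w)) = \ell_j(v,\sigma^*) - \ell_i(v,\sigma^*)$. None of Assumptions \ref{assump:identifiability}--\ref{assump:strong} has been used here.

\section{Proof of Exact Recovery}
\label{appx:recovery}

\subsection{Three Estimates}
Let $\beta := (I-1)/2 > 0$.

\begin{lemma}
\label{lem:margin}
With high probability, $\ell_{\sigma^*(v)}(v,\sigma^*) > \ell_j(v,\sigma^*) + \beta L$ for all $v \in V$ and all $j \neq \sigma^*(v)$.
\end{lemma}
\begin{proof}
Fix $i \neq j$. Under Assumption \ref{assump:bounded}, the view lies in $U$ almost surely. So \eqref{eq:tilt} gives $\P_i(S \geq -\beta L) \leq n^{-I_{ij} + t\beta} \leq n^{-1-\beta}$, and the Mecke equation finishes the proof.
\end{proof}

The next definition involves two constants $\epsilon, \gamma > 0$, which are used only in the analysis.

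\begin{definition}
Community $b$ is \emph{scarce} in a block $B$ if $B$ has fewer than $k\epsilon L$ vertices with true label $b$. A block is \emph{full} if no community is scarce in it. Give each pair $(B,b)$ the \emph{mass} $\lambda s^d \pi_b$. The \emph{deficit} of a window is the total mass of its pairs $(B,b)$ with $b$ scarce in $B$.

A distance $y \in [0,r]$ is \emph{informative} if $\int \sqrt{p_{ab}(x;y)\, p_{a'b'}(x;y)} \, dx \leq e^{-\gamma}$ whenever $P_{ab} \not\equiv P_{a'b'}$.
\end{definition}

By \eqref{eq:qm}, each pair has mass greater than $1/m$. Therefore
\begin{equation}
\label{eq:full}
\text{a window of deficit at most $1$ has fewer than $m$ blocks that are not full.}
\end{equation}

\begin{lemma}
\label{lem:counts}
For every sufficiently small $\epsilon > 0$, there is $\gamma > 0$ such that with high probability:
\begin{enumerate}[label=(\roman*)]
\item every window has at most $\Delta L$ vertices;
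\item every window has deficit at most $1$;
\item every vertex is visible to at most $\epsilon L/2$ vertices at uninformative distances.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to bound the failure probability by $o(1/n)$ for one window or for a typical vertex.

(i) The number of vertices is Poisson with mean at most $e^{-2} \Delta L$. By \eqref{eq:poisson}, the failure probability is at most $n^{-\Delta}$. Here $\Delta > e^2$, because $N \geq m$.

(ii) Fix a set of pairs $(B,b)$ in the window with total mass $\mu > 1$. The number of vertices whose block and true label form one of these pairs is Poisson with mean $(\mu - o(1))L$. If all the pairs are scarce, this number is at most $cL$, where $c := k^2 N \epsilon$. For small $\epsilon$, \eqref{eq:poisson} bounds the probability of this by $n^{-\mu + c\log(e\mu/c) + o(1)}$, and $c \log(e\mu/c) \to 0$ as $\epsilon \to 0$. There are at most $2^{kN}$ sets of pairs, and their masses depend on neither $n$ nor $\epsilon$. So the sum of these bounds is $o(1/n)$ for all small $\epsilon$.

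(iii) The integral $\int \sqrt{pp'}$ is less than $1$ whenever $p$ and $p'$ are densities of different laws. By Assumption \ref{assump:identifiability}, the set of uninformative distances therefore decreases to a null set as $\gamma \downarrow 0$. The number of vertices at such distances from a typical vertex is thus Poisson with mean $\mu_\gamma L$, where $\mu_\gamma \to 0$. For small $\gamma$, \eqref{eq:poisson} bounds the failure probability by $n^{(\epsilon/2)\log(2e\mu_\gamma/\epsilon)} \leq n^{-2}$.
\end{proof}

From now on, fix $\epsilon$ and $\gamma$ as in Lemma \ref{lem:counts}, with $\epsilon$ so small that
\begin{equation}
\label{eq:epsilon}
\eta k^2 N \epsilon \leq \beta/2 .
\end{equation}

\begin{definition}[Consistent Labeling]
Let $\sigma$ be a labeling of a window. For a block $B$ of the window, write \emph{$a \to a'$ in $B$} if at least $\epsilon L$ vertices $v$ of $B$ have $\sigma^*(v) = a$ and $\sigma(v) = a'$. Call $\sigma$ \emph{consistent} if $P_{ab} \equiv P_{a'b'}$ whenever $a \to a'$ in a block $B$ and $b \to b'$ in a block visible to $B$ (possibly $B$ itself).
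\end{definition}

\begin{lemma}
\label{lem:consistent}
With high probability, for every window $W$, every maximizer of $\ell_W$ is consistent.
\end{lemma}
\begin{proof}
Condition on locations and true labels that satisfy (i) and (iii) of Lemma \ref{lem:counts}. This determines which labelings are consistent, and leaves the weights independent.

Fix an inconsistent labeling $\sigma$ of $W$, with $a \to a'$ and $b \to b'$ in visible blocks and $P_{ab} \not\equiv P_{a'b'}$. Each of the at least $\epsilon L$ vertices counted by $a \to a'$ is at an informative distance from at least $\epsilon L/2 - 1$ other vertices counted by $b \to b'$. This gives at least $\epsilon^2 L^2/5$ unordered pairs. Markov's inequality, applied to $e^{(\ell_W(\sigma) - \ell_W(\sigma^*))/2}$, yields
\begin{align*}
\P\big(\ell_W(\sigma) \geq \ell_W(\sigma^*)\big)
&\leq \prod_{\{u,v\} \subset V \cap W :\, u \visible v} \int \sqrt{p_{\sigma(u)\sigma(v)}(x;\|u-v\|)\; p_{\sigma^*(u)\sigma^*(v)}(x;\|u-v\|)} \, dx \\
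&\leq e^{-\gamma \epsilon^2 L^2/5},
\end{align*}
because each of those pairs contributes a factor at most $e^{-\gamma}$, and all other factors are at most $1$. A union bound over $O(n)$ windows and at most $k^{\Delta L}$ labelings of each completes the proof.
\end{proof}

\subsection{Consistent Labelings Follow One Symmetry}
Given a labeling of a window, say that a block \emph{follows} $\omega \in \Omega_P$ if $a \to a'$ in that block implies $a' = \omega(a)$. The next statement is deterministic.

\begin{prop}
\label{prop:rigidity}
Suppose that the window of a block $B_0$ has deficit at most $1$, and fix a consistent labeling of it. Then there is $\omega \in \Omega_P$ such that every block of $\Lambda_{m+q}(B_0)$ follows $\omega$.
\end{prop}
\begin{proof}
All blocks below lie in the window, which we view as a box in $\Z^d$, and $\Lambda_R$ stands for $\Lambda_R(B_0)$. We start with two observations.
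\begin{enumerate}[label=(O\arabic*)]
\item If $b$ is not scarce in a block, then $b \to b'$ there for some $b'$, by the pigeonhole principle. If the block also follows $\omega$, then $b \to \omega(b)$ there.
\item If $B$ does not follow $\omega \in \Omega_P$, then there is a set of communities, of prior probability at least $\rho$, none of which satisfies $b \to \omega(b)$ in any block visible to $B$.
\end{enumerate}
To see (O2), choose $a \neq a'$ with $a \to \omega(a')$ in $B$. If $b \to \omega(b)$ in a block visible to $B$, then consistency gives $P_{ab} \equiv P_{\omega(a')\omega(b)} \equiv P_{a'b}$. So the witnesses for $a,a'$ form the required set.

\medskip\noindent
\emph{Step 1: Full blocks.} In a full block, (O1) lets us choose a map $\omega : Z \to Z$ with $b \to \omega(b)$ for every $b$. Consistency gives $P_{ab} \equiv P_{\omega(a)\omega(b)}$ for all $a,b$. Two communities with the same image would then have no witness, so $\omega$ is injective and belongs to $\Omega_P$.

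By (O2), every block visible to this one, including itself, follows $\omega$. If such a block is full, then by (O1) it too has $b \to \omega(b)$ for every $b$, and the argument repeats. Hence any set of full blocks that is connected through shared faces follows a single element of $\Omega_P$.

\medskip\noindent
\emph{Step 2: A full shell.} The window contains the $m$ disjoint shells $\Lambda_{R+q} \setminus \Lambda_R$ with $R = m+q, m+2q, \dots, m+mq$. By \eqref{eq:full}, one of them consists of full blocks. Fix this $R$, and apply Step 1.
\begin{itemize}
\item In case (a), the shell is connected, so it follows a single $\omega \in \Omega_P$.
\item In case (b), the shell consists of two intervals. Let $\omega$ be the permutation followed by the right one.
\item In case (c), $\Omega_P$ is trivial, so both intervals follow the identity, which we call $\omega$.
\end{itemize}

\noindent
\emph{Step 3: Inside the shell.} We claim that every block of $\Lambda_R \supset \Lambda_{m+q}$ follows $\omega$. If not, choose among the exceptions a block $B^+$ with the largest first coordinate and a block $B^-$ with the smallest.

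Each block of $B^+ + H$ has a larger first coordinate than $B^+$, and lies in $\Lambda_R$ or in the shell (in its right interval, if $d=1$). So it follows $\omega$. It is also visible to $B^+$. By (O1) and (O2), the communities that are scarce in it have prior probability at least $\rho$. Thus $B^+ + H$ contributes at least $\lambda s^d \rho |H| = h$ to the deficit.

In case (b), this is already a contradiction, since $h > 1$. In cases (a) and (c), the whole shell follows $\omega$, so the same argument applies to $B^- - H$. This set is disjoint from $B^+ + H$, as their first coordinates show. The deficit is then at least $2h$, which exceeds $1$ by \eqref{eq:h}. This contradiction proves the claim.
\end{proof}

\subsection{Exactness and Stitching}
\begin{proof}[Proof of Theorem \ref{thm:achievability}]
The running time was bounded in Section \ref{sec:algorithm}. Assume the conclusions of Lemmas \ref{lem:margin}--\ref{lem:consistent}.

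Consider the maximizer $\hat\sigma_j$ found in Line \ref{line:mle}, and let $\omega_j$ be given by Proposition \ref{prop:rigidity}. Then $\sigma := \omega_j^{-1} \circ \hat\sigma_j$ is also a maximizer, and it differs from $\sigma^*$ on at most $k^2 \epsilon L$ vertices in each block of $\Lambda_{m+q}(B_j)$. Let $v$ be a vertex in the core of $B_j$. All vertices visible to $v$ lie in $\Lambda_{m+q}(B_j)$, so Assumption \ref{assump:bounded} and \eqref{eq:epsilon} give
\[
|\ell_i(v,\sigma) - \ell_i(v,\sigma^*)| \leq \eta k^2 N \epsilon L \leq \beta L/2 \qquad \text{for all } i \in Z.
\]
By Lemma \ref{lem:margin}, $\ell_i(v,\sigma)$ is therefore uniquely maximized at $i = \sigma^*(v)$. If $\sigma(v) \neq \sigma^*(v)$, correcting this one label would increase the log-likelihood of $\sigma$, which is impossible. Hence $\hat\sigma_j = \omega_j \circ \sigma^*$ on the core of $B_j$.

Consecutive cores share at least $2m$ blocks. By \eqref{eq:full}, one of these is full, so every community appears in the intersection. By induction on $j$, the only permutation that works in Line \ref{line:stitch} is $\omega_1 \circ \omega_j^{-1}$. Thus $\hat\sigma = \omega_1 \circ \sigma^*$ on all of $V$.

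The candidates in Line \ref{line:prior} are now the labelings $\omega \circ \sigma^*$ with $\omega \in \Omega_P$. By the law of large numbers, the community proportions of $\omega \circ \sigma^*$ converge in probability to $(\pi_{\omega^{-1}(i)})_{i \in Z}$. This vector equals $\pi$ exactly when $\omega$ is permissible. So the algorithm succeeds with high probability.
\end{proof}

\section{Proof of Impossibility}
\label{appx:impossibility}
This appendix uses none of Assumptions \ref{assump:identifiability}--\ref{assump:strong}, and we set $\log 0 = -\infty$. Following \cite{ABS}, call a vertex $v$ \emph{Flip-Bad} if $\ell_j(v,\sigma^*) \geq \ell_{\sigma^*(v)}(v,\sigma^*)$ for some $j \neq \sigma^*(v)$.

\begin{lemma}
\label{lem:flipbad}
A typical vertex is Flip-Bad with probability at least $n^{-I-o(1)}$.
\end{lemma}
\begin{proof}
Choose $i \neq j$ with $I_{ij} = I$, and use the notation of Appendix \ref{appx:preliminaries}. Write $x^\pm := \max(\pm x, 0)$. By \eqref{eq:tilt}, the probability in question is at least
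\begin{equation}
\label{eq:lower}
\pi_i\, \P_i(\xi \subset U,\ S \geq 0) + \pi_j\, \P_j(\xi \subset U,\ S < 0) \;\geq\; \pi_{\min}\, n^{-I}\; \E_{\Q}\big[ e^{-tS^+ - (1-t)S^-} \big].
\end{equation}
We claim that $\kappa := \int_U f_i^{1-t} f_j^t \log(f_j/f_i)$ converges absolutely and satisfies $t\kappa^+ + (1-t)\kappa^- = 0$.

If $0 < t < 1$, the absolute value of the integrand is at most a constant times $f_i + f_j$, locally uniformly in $t$. So $\kappa = \psi'(t) = 0$. If $t = 0$, consider the functions $f_i \big((f_j/f_i)^\tau - 1\big)/\tau$ on $U$, for $0 < \tau \leq 1$. They have integrals $(\psi(\tau)-\psi(0))/\tau \geq 0$, are bounded above by $f_j$, and decrease to $f_i \log(f_j/f_i)$ as $\tau \downarrow 0$. By monotone convergence, the limit is integrable and $\kappa \geq 0$. The case $t = 1$ is symmetric and gives $\kappa \leq 0$. This proves the claim.

Under $\Q$, the variable $S$ is a sum of $\mathrm{Pois}(L\psi(t))$ i.i.d.\ integrable terms whose law does not depend on $n$, and its mean is $\kappa L$. (If $U$ is null, then $S = \kappa = 0$.) By the law of large numbers, $S/L \to \kappa$ in probability. Hence $(tS^+ + (1-t)S^-)/L \to 0$ in probability, and the expectation in \eqref{eq:lower} is $n^{-o(1)}$.
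\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:impossibility}]
Call a labeling a \emph{rival} if its posterior probability given $G$ is at least $\pi_{\min}$ times that of $\sigma^*$. If there are at least $K$ rivals, then $\sigma^*$ has posterior probability at most $1/(K\pi_{\min})$. Given $G$ and its own output, an estimator succeeds for at most $k!$ values of $\sigma^*$. Therefore, for every $K$,
\[
\P(\text{the estimator succeeds}) \leq \P(\text{there are fewer than $K$ rivals}) + \frac{k!}{K\pi_{\min}} .
\]
It thus suffices to show that the number of rivals tends to infinity in probability.

(a) Each Flip-Bad vertex gives a different rival, since changing its label does not lower the likelihood and multiplies the prior by at least $\pi_{\min}$. By Lemma \ref{lem:flipbad} and the Mecke equation, the expected number of Flip-Bad vertices in a unit cube is at least $n^{-I-o(1)}$. Let $Y \sim \mathrm{Pois}(\lambda L)$ count all vertices of the cube. The outcomes with $Y > L^2$ contribute at most
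\[
\E\big[Y \mathbf{1}\{Y > L^2\}\big] = \lambda L\, \P(Y > L^2 - 1) = o(1/n)
\]
to that expectation, by \eqref{eq:poisson}. Since $I < 1$, the cube contains a Flip-Bad vertex with probability at least $(n^{-I-o(1)} - o(1/n))/L^2 = n^{-I-o(1)}$.

Now place $\Theta(n/L)$ unit cubes at mutual distances greater than $2r$. Whether a cube contains a Flip-Bad vertex depends only on the model within distance $r$ of it, so these events are independent. The number that occur is binomial with mean at least $n^{1-I-o(1)} \to \infty$, as required.

(b) Choose $\omega \in \Omega_{\pi,P}$ and $a \in Z$ with $\omega(a) \neq a$. Place $\Theta(n/L)$ disjoint arcs of length $r+1$ on the circle. Call an arc a \emph{cut} if its initial part of length $r$ is empty and its remaining part contains a vertex of community $a$. The arcs are cuts independently, each with probability $n^{-\lambda r}(1 - n^{-\lambda \pi_a})$. Since $\lambda r < 1$, the number of cuts tends to infinity in probability.

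Removing the empty parts of the cuts splits the circle into as many pieces as there are cuts. Each piece contains a vertex of community $a$, and vertices in different pieces are not visible to each other. Applying $\omega$ to the labels of one piece therefore changes the labeling, but changes neither its prior probability nor its likelihood. So each piece gives a different rival.
\end{proof}

\end{document}
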